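# Exact Methods for Proving Termination of General Logic Programs with Unknown Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchiori's up-acceptability is meant to prove termination of a general logic program without semantic information on its lower part, the *library*. We determine how far such proofs can go. We use constructive negation, and allow all selection rules that respect given partial orders on the clause bodies. The library is a black box, known only through an interface, and its replies to different calls need not agree. We give a level mapping condition that is sufficient for a query to terminate with every such black box. It is also necessary if the interface is a union of sets defined by constraints. When the interface says only on which calls a given library terminates, the condition is equivalent to termination in one ordinary program of linear size. Under a restriction on signs, it is also equivalent to termination with every finite library that terminates on those calls. Without the restriction, the latter property is $\Pi^0_2$-hard and has no such test. We also show that the published theorem on up-acceptability is false, and prove it, under an additional hypothesis on negation, for a larger class of selection rules.

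## 1. Introduction

A general logic program, that is, one with negated body atoms, usually calls relations that are defined elsewhere. A termination proof should depend as little as possible on these definitions and on the order of the calls, since either may change.

The classical criteria concern a whole program. Acyclicity (Apt & Bezem, 1991) treats arbitrary selection rules, and acceptability (Apt & Pedreschi, 1993) treats the Prolog rule. Marchiori (1996b) studied both for the constructive negation of Chan (1988). She then combined them in the notion of up-acceptability (Marchiori, 1996a). There the library is acyclic, the upper part is acceptable once its library calls are deleted, and an inequality links the two level mappings. Her main theorem asserts that suitably bounded queries then terminate under the Prolog rule.

Later work relaxed several of these requirements. Bossi, Cocco, Etalle and Rossi (2002) use independent level mappings for the modules, together with a model of the whole program and a condition on the calls it makes. Drabent and Miłkowska (2005) replace the model by an approximate specification. Stärk (1998) gives a complete theory of termination for a given program, with the Prolog rule and ground negative calls. To our knowledge, none of these works says exactly when a module terminates for *all* libraries that meet a specification.

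This is the question addressed here. We prove the following results.

- We introduce *interface-acceptability*. It implies termination with every black box that respects a given interface (Theorem 4.5). For *open* interfaces, which are unions of sets defined by constraints, the converse holds (Theorem 5.3). Both theorems concern individual queries and any partial orders on the clause bodies. The Prolog rule and arbitrary selection are the extreme cases.
- If all that is known about a library is where it terminates, we obtain an exact substitute for the deletion of library calls, namely a program transformation of linear size (Theorem 6.5).
- A black box may give unrelated replies to different calls, whereas a program may not. For *one-signed* modules, and the same knowledge about the library, this makes no difference (Theorem 6.6). For arbitrary modules, no computable transformation into a closed program is exact for libraries that are programs (Theorem 6.7).
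- Marchiori's theorem fails as stated (Section 3.1). It holds if the negated upper relations do not depend on the library and the query negates no further upper relation. Its conclusion then extends beyond the Prolog rule (Corollary 4.6).

Section 2 fixes the terminology, and Section 3 recalls up-acceptability. Sections 4 and 5 contain the criterion and its converse. Section 6 treats libraries that are programs, Section 7 collects the results into a method, and Section 8 concludes.

## 2. Preliminaries

We fix a countable, effectively given set of function symbols that contains those of the examples. Let $H$ be the Herbrand universe. A *constraint* is a first-order formula whose only relation symbol is $=$, interpreted in $H$. Satisfiability of constraints is decidable. A constraint with one free variable $X$ is equivalent to a Boolean combination of formulas $\exists \bar Y(X=t)$, where $\bar Y$ are the variables of $t$ (Maher, 1988). These two facts are used only in Theorem 6.7.

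A *literal* is an atom, a negated atom or a constraint. A *query* is a finite sequence of literals with a strict partial order on its positions. The literals that precede $L$ in this order are the *guards* of $L$. A *clause* has the form $A\leftarrow B$, with $A$ an atom and $B$ a query. Only literals without guards may be selected. Thus the left-to-right order gives the Prolog rule, and the empty order gives arbitrary selection. When no order is mentioned, we mean left to right.

If $L$ has no guards in $Q$, then $Q[L/B]$ is obtained by replacing $L$ by the query $B$. Every literal of $B$ becomes a guard of every literal that $L$ guarded. For empty $B$ we write $Q-L$.

A *module* is a finite set of clauses whose relations are divided into *own* and *imported* ones. The relations in clause heads are own. A module without imports is *closed*. We say that $P$ *extends* $R$ if no own relation of $P$ is a relation of $R$. The own relations of $P\cup R$ are those of $P$ and those of $R$. *Dependence* between relations is the reflexive and transitive closure of the step from a clause head to its body.

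A *state* is a pair $\langle c\mid Q\rangle$ with $c$ a satisfiable constraint. We identify $Q$ with $\langle \mathit{true}\mid Q\rangle$. Computations build trees of states, whose nodes may carry subsidiary trees. A node with an empty query is a *success leaf*. Any other node is *pending* until it is expanded. A finite tree is *complete* if no node is pending in it or, recursively, in its subsidiary trees.

**Definition 2.1 (Construction)** A *construction* is a sequence of steps that starts from a single state. A step takes a pending node $\langle c\mid Q\rangle$ and selects a literal $L$ without guards, unless one is already selected there. It then proceeds as follows, omitting children whose constraint is unsatisfiable.

- **(a)** If $L=p(\bar u)$ with $p$ own, the node is expanded. It gets a child $\langle c\wedge \bar u=\bar t\mid Q[L/B]\rangle$ for each clause $p(\bar t)\leftarrow B$, renamed with fresh variables.
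- **(b)** If $L=\neg A$ and the node has no subsidiary tree, it gets one with root $\langle c\mid A\rangle$.
- **(c)** Otherwise the node obtains a *reply* $e$, written in any way as a finite disjunction of constraints $e_j$ whose free variables occur in $L$. It is expanded with the children $\langle c\wedge e_j\mid Q-L\rangle$.

The reply to a constraint is the constraint itself. The reply to an imported atom is specified in Definition 4.2. The reply to $\neg A$ is available once the subsidiary tree is complete. If its success leaves have the constraints $c\wedge c_1,\dots,c\wedge c_m$, the reply is $\neg\exists(c_1\vee\dots\vee c_m)$, where $\exists$ binds the variables introduced in that tree. □

For closed modules this is a top-down form of constructive negation, as in Marchiori (1996b). Our conventions are that satisfiability is tested in $H$, and that $c$ is passed to subsidiary trees, as in Stuckey (1995).

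We shall instantiate variables in a structure larger than $H$. Fix a non-principal ultrafilter on the natural numbers, and let "almost all" refer to it. A *g-term* is a sequence of ground terms, where sequences that agree at almost all indices are identified. The g-terms form the ultrapower of $H$, which contains $H$. We use two standard facts (Chang & Keisler, 1990, Theorems 4.1.9 and 6.1.1).

- *Transfer.* A constraint holds of given g-terms iff it holds of almost all their components. In particular, satisfiability in the ultrapower and in $H$ coincide.
- *Saturation.* Countably many constraints, possibly with g-terms as parameters, have a common solution if every finite subset has one. Consequently, if each $d_k$ implies $d_{k+1}$ and every solution of $c$ satisfies some $d_k$, then one $k$ serves all solutions.

A *valuation* $\nu$ maps variables to g-terms. Applying it gives *g-atoms*, *g-literals*, *g-queries* and *g-instances* of clauses. A constraint becomes one of the truth values $\mathbf t,\mathbf f$. The *complement* $\overline L$ of a g-literal exchanges $A$ with $\neg A$, and $\mathbf t$ with $\mathbf f$.

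We say that $\nu$ *succeeds* at a node $\langle c\mid Q\rangle$ if $\nu\models c$ and either $Q$ is empty, or $\nu$ can be changed on the fresh variables of some child so as to succeed at that child. Hence a solution of $c$ satisfies the reply to $\neg A$ iff it does not succeed at the root of the subsidiary tree.

## 3. Up-Acceptability

We recall the notion to be improved. Let $P$ extend a closed module $R$ whose relations include all imports of $P$. Literals with a relation of $R$ are *lower*. All others, including constraints, are *upper*. The program $P\ominus R$ is $P$ with its lower literals deleted.

Let $\mathit{Neg}$ consist of the relations on which, in $P\ominus R$, some negated relation depends. A Herbrand model of $P\ominus R$ is *specialized* if its restriction to $\mathit{Neg}$ is a model of the Clark completion of the clauses for $\mathit{Neg}$.

**Definition 3.1 (Up-Acceptability; Marchiori, 1996a)** Let $M$ be a specialized model of $P\ominus R$. Let $|\ |$ map ground atoms to natural numbers, with $|\neg A|=|A|$. Then $P\cup R$ is *up-acceptable* if, for every ground instance $A\leftarrow B$ of a clause and every literal $L$ of $B$ other than a constraint:

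1. if the clause is in $R$, then $|A|>|L|$;
2. if the clause is in $P$ and the upper literals to the left of $L$ are true in $M$, then $|A|>|L|$ for upper $L$, and $|A|\ge |L|$ for lower $L$.

A query is *up-bounded* if the level of each of its non-constraint literals is bounded over the ground instances in which the upper literals to its left are true in $M$. □

Theorem 5.5 of Marchiori (1996a) asserts that up-bounded queries of up-acceptable programs terminate under the Prolog rule.

### 3.1 An Example: Negation over a Library

Let $R$ consist of the fact `r(a)`, and let $P$ be

```
p ← ¬ q, p.
q ← r(b).
```

In $P\ominus R$ the second clause becomes a fact, so $M=\{q\}$ is a specialized model. With $|p|=2$, $|q|=1$ and $|r(t)|=0$, the program is up-acceptable, because $\neg q$ is false in $M$. However, `r(b)` fails, so `¬q` succeeds and the ground query `p` loops. It also loops under negation as failure.

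Thus the theorem is false, and so is its generalization to weak up-acceptability (Theorem 6.4 there). Deleting a call creates additional successes, and under a negation these conceal computations that really occur.

## 4. Interface-Acceptability

The example suggests recording possible success and possible failure separately.

**Definition 4.1 (Interface)** An *interface* for a set of relations is a set $I$ of g-literals over these relations that contains $\mathbf t$ and not $\mathbf f$. A g-literal $L$ is *legal* if $L\in I$ or $\overline L\in I$. The interface is *blind* on $A$ if it contains both $A$ and $\neg A$, and *consistent* if it is blind on no g-atom. It is *open* if, for each relation $r$, both $\{\bar a: r(\bar a)\in I\}$ and $\{\bar a:\neg r(\bar a)\in I\}$ are unions of sets defined by constraints without parameters. □

We read $A\in I$ as "$A$ may be called and may succeed", and $\neg A\in I$ as "$A$ may be called and may fail". Conditions such as "$x$ is a numeral $s^n(0)$" or "$x$ and $y$ are lists of finite length and $x$ is shorter" give open interfaces.

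A reply $e$ to $L$ at a node with constraint $c$ is *faithful* to $I$ if, for all $\nu\models c$,

$$\nu\models e \text{ implies } L\nu\in I,\qquad \nu\models\neg e \text{ implies } \overline{L\nu}\in I .$$

**Definition 4.2 (Termination under an Interface)** Let $K$ be an interface for the imports of $P$. In a construction *under $K$*, an imported atom may obtain any reply that is faithful to $K$. Selecting an imported atom $A$ at a node with constraint $c$ is an *illegal call* if $A\nu$ is not legal for some $\nu\models c$. A state *terminates in $P$ under $K$* if no construction from it under $K$ is infinite or makes an illegal call. For closed $P$ we omit $K$. □

For a g-query $B$, we write $B\subseteq I$ if all its literals are in $I$. We say that $I$ *refutes* $B$ if $\overline L\in I$ for some literal $L$ of $B$. A literal of $B$ is *active* if all its guards are in $I$, and $B$ is *legal* if all its active literals are legal. A state $\langle c\mid Q\rangle$ is *legal* if $Q\nu$ is legal for all $\nu\models c$.

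**Definition 4.3 (Interface-Acceptability)** Let $I$ be an interface for all relations of $P$. Let $|\ |$ map the legal own g-atoms to ordinals, with $|\neg A|=|A|$. Then $P$ is *interface-acceptable* w.r.t. $|\ |$ and $I$ if, for every legal own g-atom $A$:

1. in every g-instance $A\leftarrow B$ of a clause, $B$ is legal and $|A|>|L|$ for each active own literal $L$ of $B$;
2. if $B\subseteq I$ for some g-instance $A\leftarrow B$, then $A\in I$;
3. if $I$ refutes $B$ for every g-instance $A\leftarrow B$, then $\neg A\in I$. □

Imported atoms have no level, and there is no boundedness requirement. Conditions 2 and 3 hold trivially where $I$ is blind.

**Lemma 4.4** *Let $P$ be interface-acceptable w.r.t. $|\ |$ and $I$, and let $K$ be the restriction of $I$ to the imports. Let $N=\langle c\mid Q\rangle$ be a legal node of a tree obtained by finitely many steps under $K$.*

**(i)** *All nodes below $N$, including those of subsidiary trees, are legal. All replies at or below $N$ are faithful to $I$.*

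**(ii)** *Suppose that the tree rooted at $N$ is complete and $\nu\models c$. If $\nu$ succeeds at $N$, then $Q\nu\subseteq I$. Otherwise $I$ refutes $Q\nu$.*

*Proof.* We use induction on the number of nodes below $N$. The claims are trivial if no step was made at $N$, so let $L$ be the selected literal. It has no guards, so $L\nu$ is legal for all $\nu\models c$.

If $N$ has a subsidiary tree, its root is therefore legal and the induction hypothesis applies to it. By (ii) for that root, a reply to a negated atom at $N$ is faithful. Replies to constraints and imported atoms are faithful by definition.

Let $\nu$ satisfy the constraint of a child of $N$. We claim:

$(*)$ Under $\nu$, a literal of $Q-L$ that is active in the child is active in $N$.

Only literals guarded by $L$ need an argument. In case (c), $L\nu\in I$ by faithfulness. In case (a), such a literal is guarded by the whole body $B$. So $B\nu\subseteq I$, and $L\nu\in I$ by condition 2. This proves $(*)$. Together with condition 1, it shows that the children are legal, and (i) follows by induction.

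For (ii), suppose first that $\nu$ succeeds at $N$, so that a modification $\nu'$ succeeds at a child. By induction, the query of that child is contained in $I$ under $\nu'$. Then $L\nu\in I$ by condition 2 or by faithfulness, so $Q\nu\subseteq I$.

Now suppose that $\nu$ does not succeed at $N$, and that $I$ does not refute $(Q-L)\nu$. We show $\overline{L\nu}\in I$.

In case (a), each g-instance $L\nu\leftarrow B\nu'$ comes from a modification $\nu'$ of $\nu$ on the fresh variables of a clause. The corresponding child exists by transfer, and $\nu'$ does not succeed there. By induction $I$ refutes $B\nu'$. So condition 3 applies.

In case (c), if $\nu$ satisfied the reply, it would satisfy the constraint of a child without succeeding there. Then $I$ would refute $(Q-L)\nu$. So $\nu$ falsifies the reply, and faithfulness applies. □

**Theorem 4.5** *Let $P$ be interface-acceptable w.r.t. $|\ |$ and $I$, and let $K$ be the restriction of $I$ to the imports. Then every legal state terminates in $P$ under $K$.*

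*Proof.* By Lemma 4.4 all nodes are legal, so there is no illegal call.

Suppose that a construction is infinite. At most two steps concern any one node, so there are infinitely many nodes. Count the root of a subsidiary tree as an extra child. König's lemma then gives an infinite path. The constraints on it are satisfiable and each implies the previous one. By saturation, one valuation $\nu$ satisfies them all.

Give a legal own g-literal $L$ the weight $(1+|L|,\epsilon)$, and any other legal g-literal the weight $(0,\epsilon)$. Here $\epsilon=1$ for negated atoms and $\epsilon=0$ otherwise, and weights are ordered lexicographically. Assign to each node of the path the multiset of the weights of its active literals under $\nu$.

On passing to a subsidiary tree, $\neg A$ is replaced by the lighter $A$ and all other literals disappear. In case (c), the selected literal disappears, and by $(*)$ no literal becomes active. In case (a), the selected atom is replaced by the active literals of a body. These are lighter by condition 1, and by $(*)$ no other literal becomes active.

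So the multisets decrease strictly. This contradicts the well-foundedness of the multiset extension of a well-founded order (Dershowitz & Manna, 1979). □

We can now repair the theorem on up-acceptability and strengthen its conclusion.

**Corollary 4.6** *Let $P\cup R$ be up-acceptable and $Q$ up-bounded. Assume that no relation of $\mathit{Neg}$ depends in $P$ on a relation of $R$, and that every upper relation negated in $Q$ is in $\mathit{Neg}$. In $P$ and $Q$, let each literal be guarded only by the upper literals to its left. Leave the bodies of $R$ unordered. Then $Q$ terminates in $P\cup R$.*

*Proof.* Say that a g-atom has *finite level* $k$ if almost all its components have level $k$. This holds for some $k$ whenever the levels of almost all components have a common bound. Call a g-literal *true* if almost all its components are true in $M$.

Define $I$ on the g-atoms of finite level as follows. It is blind on lower atoms. For an upper atom $A$, put $A\in I$ iff $A$ is true, and $\neg A\in I$ iff $A$ is not true or its relation is outside $\mathit{Neg}$. The legal g-atoms are exactly those of finite level. Use the finite level as level mapping, increased by one for upper atoms.

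If a g-instance of an upper literal of $P$ or $Q$ is in $I$, then it is true. So the guards of an active literal are true in $M$ at almost all indices. Definition 3.1, applied at these indices, gives condition 1 and the legality of $Q$. Condition 2 holds because $M$ is a model of $P\ominus R$.

For condition 3, let $A$ be legal with $\neg A\notin I$. Then $A$ is true and its relation is in $\mathit{Neg}$. Since $M$ is specialized, almost every component of $A$ heads a ground instance of a clause of $P\ominus R$ with a true body. One clause serves almost all indices. By hypothesis nothing was deleted from it, and all its relations are in $\mathit{Neg}$. We obtain a g-instance $A\leftarrow B$ of a clause of $P$ with a true body, and $I$ does not refute $B$. Theorem 4.5 now applies. □

### 4.1 An Example: Running on a Budget

The following module works in rounds. A library chooses the length of each round and performs a test at each step.

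```
1) run(0,0,Z) ←.
2) run(M,s(N),Z) ← ¬ stop(M,N,Z), run(M,N,Z).
3) run(s(M),0,Z) ← budget(M,N), run(M,N,Z).
4) stop(M,N,Z) ← test(M,N,Z).
```

Let $m,n$ range over numerals, which we identify with numbers, and $y,z$ over all g-terms. Let $K$ be blind on $test(m,n,z)$ and contain all $budget(m,n)$ and $\neg budget(m,y)$. This says that `budget` returns numerals, but does not bound them.

Extend $K$ to be blind on $run(m,n,z)$ and $stop(m,n,z)$, and put

$$|stop(m,n,z)|=0,\qquad |run(m,n,z)|=\omega\cdot m+n+1 .$$

The recursive call in clause 3 is active only if its second argument is a numeral, so condition 1 holds. Conditions 2 and 3 are trivial. Hence every query `run(m,n,Z)` terminates under $K$, even if the body of clause 2 is unordered.

No level mapping into the natural numbers can do this. For every $n$ one needs

$$|run(1,0,0)|>|run(0,n,0)|>\dots>|run(0,0,0)| .$$

The same chain is forced by the library with the single fact $budget(0,n)$. Therefore the level mappings of Apt and Pedreschi, and those of Bossi et al., must be chosen anew when the library changes.

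In fact no countable bound on the levels suffices. Fix a well-ordering of the numerals and consider `p(X) ← r(X,Y), p(Y)`. Let $K$ contain all $\neg r(m,y)$, and contain $r(m,n)$ when $n$ precedes $m$. This interface is open. The position of $m$ in the ordering is a suitable level for $p(m)$, and by condition 1 no smaller level is.

## 5. Completeness of Interface-Acceptability

In this section we prove the converse of Theorem 4.5. Fix a module $P$ and an open interface $K$ for its imports. There are only countably many constraints. So for each import $r$ we can choose constraints $\varphi^r_k(\bar X)$ and $\psi^r_k(\bar X)$, whose solution sets increase with $k$, such that

$$r(\bar a)\in K \text{ iff some } \varphi^r_k(\bar a)\text{ holds},\qquad \neg r(\bar a)\in K \text{ iff some }\psi^r_k(\bar a)\text{ holds}.$$

Define interfaces $J_k$ by iterating the operator of Fitting (1985). On imports, $J_k$ is given by $\varphi^r_k$ and $\psi^r_k$. The interface $J_0$ contains no own literal. For an own g-atom $A$:

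- $A\in J_{k+1}$ iff $B\subseteq J_k$ for some g-instance $A\leftarrow B$;
- $\neg A\in J_{k+1}$ iff $J_k$ refutes $B$ for every g-instance $A\leftarrow B$.

By induction, $J_k\subseteq J_{k+1}$, and $J_k$ is defined by one constraint for each relation and sign. Put $J=\bigcup_k J_k$.

A g-literal *lies in* a set of g-atoms if it is a truth value or its atom belongs to the set. Let $T$ be the least set that contains the legal imported g-atoms and is closed under the following rule.

> An own g-atom $A$ is in $T$ if, in every g-instance $A\leftarrow B$, each literal whose guards are in $J$ lies in $T$.

The *rank* of an own g-atom of $T$ is the stage at which it enters $T$ in the transfinite iteration of this rule. The *canonical interface* consists of the literals of $J$ that lie in $T$. It coincides with $K$ on the imports.

**Lemma 5.1**

**(i)** *$J$ satisfies conditions 2 and 3 of Definition 4.3 for all own g-atoms.*

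**(ii)** *If $L$ lies in $T$, then $L\in J$ or $\overline L\in J$.*

**(iii)** *$P$ is interface-acceptable w.r.t. the rank and the canonical interface, whose legal literals are those lying in $T$.*

*Proof.* (i) A body contained in $J$ is contained in some $J_k$. If $J$ refutes the body of every g-instance with head $A$, then for each clause saturation gives one $k$ such that $J_k$ refutes all these bodies. There are finitely many clauses, so $\neg A\in J$.

(ii) The claim is clear for truth values and imports. For an own $A\in T$ we use induction on the rank. If some body for $A$ is contained in $J$, then $A\in J$. Otherwise take in each body a minimal literal outside $J$. Its guards are in $J$, so it lies in $T$, with smaller rank if it is own. Its complement is therefore in $J$. By (i), $\neg A\in J$.

(iii) The description of the legal literals follows from (ii). Condition 1 then follows from the definition of $T$, and conditions 2 and 3 from (i). □

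Next we show that a black box can realize what $J$ declares possible. Let $r(\bar u)$ be a legal call at a node with constraint $c$, and let $k$ be given. By saturation, $c$ implies $\varphi^r_m(\bar u)\vee\psi^r_m(\bar u)$ for some $m\ge k$. Then both $\varphi^r_m(\bar u)$ and $\neg\psi^r_m(\bar u)$ are faithful replies.

Call a tree *$k$-generous* if its imported atoms obtain replies of the first kind and its subsidiary trees are $k$-sparing. Call it *$k$-sparing* if they obtain replies of the second kind and its subsidiary trees are $k$-generous. The number $m\ge k$ may vary from call to call.

**Lemma 5.2** *Consider a complete tree with root $\langle c\mid Q\rangle$, and let $\nu\models c$.*

**(i)** *If the tree is $k$-generous and $Q\nu\subseteq J_k$, then $\nu$ succeeds at the root.*

**(ii)** *If the tree is $k$-sparing and $J_k$ refutes $Q\nu$, then $\nu$ does not succeed at the root.*

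*Proof.* We prove both claims by induction on the number of nodes, including those of subsidiary trees. They are trivial for empty $Q$. Let $L$ be the literal selected at the root.

(i) If $L$ is an own atom, there is a g-instance $L\nu\leftarrow B$ with $B\subseteq J_{k-1}\subseteq J_k$. The induction hypothesis applies to the corresponding child.

In the other cases $\nu$ satisfies the reply. This is clear for a constraint. For an import it holds because $\varphi^r_k$ implies $\varphi^r_m$. For a negated atom it follows from (ii) for the subsidiary tree. So the induction hypothesis again applies to a child.

(ii) Suppose that a modification $\nu'$ of $\nu$ succeeds at a child. By induction, $J_k$ does not refute the query of that child under $\nu'$. Hence $\overline{L\nu}\in J_k$. If $L$ is an own atom, then $J_k$ refutes every body for $L\nu$, a contradiction.

In the other cases $\nu$ falsifies the reply, which is again a contradiction. This is clear for a constraint. For an import it holds because $\psi^r_k$ implies $\psi^r_m$. For a negated atom it follows from (i) for the subsidiary tree. □

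**Theorem 5.3** *Let $K$ be an open interface for the imports of $P$. For every state $\langle c\mid Q\rangle$ the following are equivalent.*

1. *The state terminates in $P$ under $K$.*
2. *For every $\nu\models c$, each literal of $Q\nu$ whose guards are in $J$ lies in $T$.*
3. *$P$ is interface-acceptable w.r.t. a level mapping and an interface that coincides with $K$ on the imports and makes the state legal.*

*Proof.* Lemma 5.1 shows that 2 implies 3, and Theorem 4.5 that 3 implies 1. Assume that 1 holds and 2 fails.

Call a node *critical* if no step has been made at it and, under some solution $\nu$ of its constraint, it has a literal $L$ that does not lie in $T$ although its guards are in $J$. The initial state is critical. We show that every finite construction with a critical node has a proper extension with a critical node. This yields an infinite construction, contrary to 1.

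Let $N$ be critical, with constraint $d$ and with $\nu$ and $L$ as above. Let $G$ be the subquery formed by the guards of $L$, and choose $k$ with $G\nu\subseteq J_k$. By transitivity, $G$ contains all guards of its members. So every construction from $\langle d\mid G\rangle$ can be replayed at $N$, carrying the other literals along in the main tree. By 1, no such construction is infinite or makes an illegal call.

An incomplete tree always admits a step: take a pending node that has no incomplete subsidiary tree. Hence we can build a complete $k$-generous tree for $\langle d\mid G\rangle$. By Lemma 5.2, $\nu$ succeeds at its root. The replay therefore reaches a node $N'$, at which no step has been made and $L$ has no guards. Its constraint has a solution $\nu'$ with $L\nu'=L\nu$.

Select $L$ at $N'$. It is not a constraint, since truth values lie in $T$. It is not an imported atom, since the call would be illegal. If $L=\neg A$, the root of the new subsidiary tree is critical. If $L$ is an own atom, then $L\nu\notin T$ gives a g-instance $L\nu\leftarrow B$ with a literal that does not lie in $T$ and whose guards are in $J$. The corresponding child is critical. □

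The constructions used in this proof need not split any reply. So termination does not depend on whether replies are split.

For closed modules we need the following additional information.

**Proposition 5.4** *If $P$ is closed, its canonical interface is consistent and open, and all ranks are finite.*

*Proof.* By induction each $J_k$ is consistent, and hence so is $J$. Put $T_0=\emptyset$. Let $A\in T_{k+1}$ iff, in every g-instance $A\leftarrow B$, each literal lies in $T_k$ or has a guard whose complement is in $J_k$. These sets increase and are defined by constraints.

By consistency, a literal whose guards are in $J$ has no guard with complement in $J$. So, by induction, the atoms of $T_k$ are in $T$ and have rank at most $k$.

Conversely, let $A\in T$. We use induction on the rank. Consider a literal in a body for $A$. If its guards are in $J$, it lies in some $T_k$ by induction. Otherwise take a minimal guard outside $J$. That guard lies in $T$, so its complement is in $J$. Thus each g-instance with head $A$ meets the requirement above for some $k$. By saturation one $k$ serves them all, so $A\in T_{k+1}$.

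Hence $T=\bigcup_k T_k$. The canonical interface is thus the union, over $k$, of the literals of $J_k$ that lie in $T_k$, and so it is open. □

## 6. Replacing the Library

We now turn to libraries that are programs. An interface $I_2$ *refines* $I_1$ if, on their common relations, every $I_1$-legal literal is $I_2$-legal, and belongs to $I_1$ whenever it belongs to $I_2$.

**Lemma 6.1** *Let $P$ extend $R$. Let $P$ be interface-acceptable w.r.t. $|\ |_1$ and $I_1$, and $R$ w.r.t. $|\ |_2$ and $I_2$, where $I_2$ refines $I_1$. Let $I$ equal $I_2$ on the relations of $R$ and $I_1$ elsewhere. Then $P\cup R$ is interface-acceptable w.r.t. some level mapping and $I$, and every $I_1$-legal state is $I$-legal.*

*Proof.* Let $B$ be an $I_1$-legal g-query over the relations of $P$. We show by induction along its order that each $I$-active literal is $I_1$-active. Its guards are $I$-active, hence $I_1$-active and $I_1$-legal. Being in $I$, they are in $I_1$, as required. It follows that $B$ is $I$-legal, and that $B\subseteq I$ implies $B\subseteq I_1$.

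Suppose that $I$ refutes $B$, and take a minimal $L$ with $\overline L\in I$. By induction along the order, the guards of $L$ are $I$-active, hence $I$-legal, and hence in $I$ by minimality. So $L$ is $I$-active and therefore $I_1$-legal, which gives $\overline L\in I_1$. Thus $I_1$ refutes $B$.

Choose an ordinal $\lambda$ above all values of $|\ |_2$. Use $|A|_2$ for own atoms of $R$ and $\lambda+|A|_1$ for those of $P$. The three conditions for $P$ carry over by the observations above, and those for $R$ are unchanged. □

For the rest of this section, let $P$ extend a closed module $R$ whose relations include all imports of $P$.

**Definition 6.2 (Replacement)** A *replacement* for $R$ is a closed module $R'$, extended by $P$ and containing its imports, such that every state $\langle c\mid A\rangle$ with $A$ an imported atom of $P$ terminates in $R'$ if it terminates in $R$.

The interface $K_R$ for the imports of $P$ is blind on the g-atoms that are legal in the canonical interface of $R$. It has no other legal g-atoms. □

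By Proposition 5.4, $K_R$ is open. By Theorem 5.3, a call is legal for $K_R$ iff it terminates in $R$. So $K_R$ says where $R$ terminates, and nothing about its answers.

**Corollary 6.3** *If $Q$ terminates in $P$ under $K_R$, then it terminates in $P\cup R'$ for every replacement $R'$.*

*Proof.* By openness, each $K_R$-legal g-atom is an instance of a legal call. This call terminates in $R'$, so the canonical interface of $R'$ refines $K_R$. Apply Theorem 5.3, Lemma 6.1 and Theorem 4.5. □

### 6.1 The Signed Program

We now give the substitute for $P\ominus R$. For each relation $p$ of $P$, take new relations $p^+$ and $p^-$. They overestimate and underestimate the successes of $p$. For an atom $A$, let $A^+$ and $A^-$ be the corresponding atoms, and put

$$(\neg A)^+=\neg A^-,\qquad (\neg A)^-=\neg A^+ .$$

Queries are translated literal by literal. Constraints and orders are unchanged.

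**Definition 6.4 (Signed Program)** The module $P^\sharp$ has the same imports as $P$, and the following clauses:

1. $A^+\leftarrow B^+$ and $A^-\leftarrow B^-$, for each clause $A\leftarrow B$ of $P$;
2. $p^-(\bar X)\leftarrow p^+(\bar X),\mathit{false}$, for each relation $p$ of $P$;
3. $r^+(\bar X)\leftarrow r(\bar X)$ and the fact $r^+(\bar X)$, for each import $r$. □

**Theorem 6.5** *A query $Q$ terminates in $P$ under $K_R$ iff $Q^+$ terminates in the closed module $P^\sharp\cup R$.*

*Proof.* Let $J$, $T$ and the canonical interface $I$ be those of $P$ and $K_R$.

Suppose that $Q$ terminates under $K_R$. Give $p^+$ and $p^-$ the interface that $I$ gives to $p$, and keep $K_R$ on the imports. For legal $A$, let $\alpha=1+\mathrm{rank}(A)$ if $A$ is own in $P$, and $\alpha=0$ otherwise. Give $A^+$ the level $(\alpha,0)$ and $A^-$ the level $(\alpha,1)$. We identify these lexicographically ordered pairs with ordinals.

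Clauses of type 1 inherit condition 1 from $P$, and the others satisfy it directly. For the copies of own relations, conditions 2 and 3 are inherited, since a body of type 2 is never contained in an interface. For the copies of imports they hold by blindness. Moreover, $Q^+$ is legal. So $Q^+$ terminates in $P^\sharp$ under $K_R$, and hence in $P^\sharp\cup R$ by Corollary 6.3.

Conversely, suppose that $Q^+$ terminates. Let $J^\sharp$ and $T^\sharp$ be the sets of Section 5 for $P^\sharp\cup R$. On the relations of $R$ they coincide with the sets for $R$.

We first show by induction on $k$ that $L\in J_k$ implies $L^+\in J^\sharp$. For an import $r$, all $r^+(\bar a)$ and $\neg r^-(\bar a)$ are in $J^\sharp$, by clauses 3 and 2. For an own atom, use the positive clause of type 1. If $\neg A\in J_{k+1}$ with $A$ own, each body $B$ for $A$ has a literal $L$ with $\overline L\in J_k$. Now $(\overline L)^+$ is the complement of $L^-$, so $J^\sharp$ refutes $B^-$. It also refutes the body of type 2. By Lemma 5.1(i), $\neg A^-\in J^\sharp$.

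Next we show that $A^+\in T^\sharp$ implies $A\in T$, by induction on the rank of $A^+$. For imports this follows from clause 3. For own $A$, let $L$ be a non-constraint literal of a body for $A$, with guards in $J$. The guards of $L^+$ are in $J^\sharp$, so $L^+$ lies in $T^\sharp$ with smaller rank. Let $C$ be the atom of $L$. Then $C^+$ is in $T^\sharp$ with smaller rank than $A^+$; for negated $L$ this uses clause 2. By induction $L$ lies in $T$. Thus $A\in T$.

Finally, statement 2 of Theorem 5.3 holds for $Q^+$. By the same argument it holds for $Q$. □

### 6.2 Black Boxes and Programs

The converse of Corollary 6.3 can fail. Let $R$ be the fact `r`, and let $P$ be `p ← r, ¬r, p`. The query `p` terminates with every replacement, but a black box may contradict itself on the two calls.

Call $P$ and $Q$ *one-signed* if, in $P$ and $Q$ together,

- no import occurs both positively and negated, and
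- no own relation that occurs negated depends on an import.

**Theorem 6.6** *If $P$ and $Q$ are one-signed, then $Q$ terminates in $P$ under $K_R$ iff it terminates in $P\cup R'$ for every replacement $R'$.*

*Proof.* One direction is Corollary 6.3. For the other, build $R^\circ$ as follows. Rename each relation $r$ of $R$ to a fresh $r_0$. For each import $r$ of $P$, add the clause $r(\bar X)\leftarrow r_0(\bar X),\mathit{false}$. If $r$ does not occur negated in $P$ or $Q$, also add the fact $r(\bar X)$.

Let $J^\circ,T^\circ$ be the sets for $P\cup R^\circ$, and $J,T$ those for $P$ and $K_R$. An imported g-atom of $P$ is in $T^\circ$ iff it is $K_R$-legal. Hence $R^\circ$ is a replacement, and $Q$ terminates in $P\cup R^\circ$.

Let $L$ be a g-instance of a literal occurring in $Q$ or in a body of $P$. We claim that $L\in J_k$ implies $L\in J^\circ$. For imports, this follows from the construction and the first requirement on signs. For negated own atoms it follows from the second, since $J$ and $J^\circ$ agree on relations that depend on no import. For own atoms it then follows by induction on $k$.

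So guards that are in $J$ are in $J^\circ$. By induction on the rank, every g-atom of $T^\circ$ with a relation of $P$ is in $T$. Statement 2 of Theorem 5.3 therefore passes from $J^\circ,T^\circ$ to $J,T$. □

If either requirement on signs is dropped, then no other computable test program is exact for replacements either.

**Theorem 6.7** *Let $R$ be the fact $r(X)$, and use the Prolog order. The set of modules $P$ such that the query $p$ terminates in $P\cup R'$ for every replacement $R'$ is $\Pi^0_2$-hard. This remains true if either one of the two requirements on signs is imposed. In neither case is there a computable map from $P$ to a closed module and a query whose termination is equivalent to this property.*

*Proof.* Given a register machine, the usual translation of its instructions into clauses gives a closed module $E$ without negation, in which $run(n)$ terminates iff the machine halts on $n$. Let $P$ consist of $E$ and

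```
p ← r(X), ¬ r(s(X)), h(X,0).
h(s(X),N) ← h(X,s(N)).
h(0,N) ← run(N).
```

We show that $p$ terminates with every replacement iff the machine halts on all inputs. The latter property is $\Pi^0_2$-complete.

The single fact $r(n)$ is a replacement, and with it $p$ calls $run(n)$. This gives one direction.

For the other, assume that the machine always halts, and let $R'$ be a replacement. Let $K$ be the canonical interface of $R'$ on $r$. It is open and consistent, and all g-atoms $r(x)$ are legal. By saturation there is a constraint $\varphi$ such that $r(x)\in K$ iff $\varphi(x)$, and $\neg r(x)\in K$ iff $\neg\varphi(x)$.

The *depth* of a g-term $x$ is the supremum of the $j$ such that $x$ has the form $s^j(y)$. If it is infinite, then $x$ is an instance of a term $t$ exactly when $t$ has the form $s^j(Y)$, and the same holds for $s(x)$. By the normal form recalled in Section 2, $\varphi(x)$ and $\varphi(s(x))$ are then equivalent. So if $r(x)$ and $\neg r(s(x))$ are both in $K$, then $x$ has finite depth.

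Extend $K$ to be blind on $p$, on $run(n)$ and on $h(x,n)$, for numerals $n$ and g-terms $x$ of finite depth. Let $|h(x,n)|$ be the depth of $x$, and $|p|=\omega$. The three clauses displayed then form an interface-acceptable module with imports $r$ and $run$. The canonical interface of $R'\cup E$ refines its interface. By Lemma 6.1 and Theorem 4.5, $p$ terminates.

This $P$ satisfies the second requirement on signs. To satisfy the first instead, replace `¬ r(s(X))` by `¬ q(s(X))` and add `q(X) ← r(X)`. In the proof, give $q$ the interface of $r$ and level $0$.

Finally, termination of a query in a closed module is recursively enumerable. By the remark after Theorem 5.3, it suffices to consider unsplit replies. Up to renaming, each finite construction then has finitely many next steps, and these are computable. By König's lemma, the query terminates iff the tree of all its constructions is finite. A $\Pi^0_2$-hard set is not reducible to a recursively enumerable one. □

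## 7. A Methodology for Proving Termination

The results combine into the following procedure.

**Definition 7.1 (An Incremental Method)**

1. Split the program into modules $P_1,\dots,P_n$, each extending the union of the previous ones.
2. For each module choose an interface, blind wherever no semantic information is wanted. Check that it is refined by the combined interface of the previous modules.
3. For each module separately, find a level mapping that makes it interface-acceptable.
4. Check that the query is legal for the combined interface. □

Correctness follows from Theorem 4.5 by repeated use of Lemma 6.1. The orders used in step 3 record which literals must wait for which, and every selection rule respecting them is allowed. For a fixed open interface on its imports, a module lacks such a proof for a query only if some black box really causes an infinite computation or an illegal call (Theorem 5.3).

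If no semantic information on a library $R$ is to be used, one may instead prove termination of $Q^+$ in $P^\sharp\cup R$, by any method that is sound for closed modules. For the program of Section 3.1, the signed program contains $p^+\leftarrow\neg q^-,p^+$ and $q^-\leftarrow r^-(b)$. Here $q^-$ fails and $p^+$ loops, so the loop concealed by $P\ominus R$ is detected.

## 8. Conclusion

We have characterized the queries that terminate, under constructive negation and given partial orders on clause bodies, with every black box that respects an open interface. When only the terminating calls of a library are known, the characterization reduces to one closed test program. This test is always sound for libraries that are programs, and it is exact for them in the one-signed case. By Theorem 6.7, no computable test of this form is exact in general.

Several ingredients come from earlier work. The combination of Fitting's operator with ultrapowers goes back to Kunen (1987). The sets $J$ and $T$ are semantic counterparts of the success, failure and termination predicates of Stärk (1998). Interfaces are close to the approximate specifications of Drabent and Miłkowska (2005) and to the four-valued specifications of Naish and Søndergaard (2014). Legal atoms play the role of the preconditions of Pedreschi and Ruggieri (1999). Doubling relations according to sign appears in Drabent and Martelli (1991).

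The need for ordinals under unbounded choice is known from Apt and Plotkin (1986), and general orderings for definite programs were used by De Schreye and Serebrenik (2002). Characterizations for other classes of selection rules, for given definite programs, are surveyed by Pedreschi, Ruggieri and Smaus (2002). What we add is exactness when the library is unknown, together with its limit.
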